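# A Short Proof of the Projection Theorem for Diagonally Dominant Matrices

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Mendoza, Raydan and Tarazaga that describes the nearest real row diagonally dominant matrix, in the Frobenius norm, with non-negative (or non-positive) diagonal. The threshold in their algorithm is an arithmetic mean of terms of the dominance constraint. Two properties of means and the expansion of a square then give the whole theorem, including existence and uniqueness. No optimality theorem, duality or root-finding argument is used. As by-products, we justify their implementation without sorting and prove directly that their iteration for the symmetric problem converges.

KEY WORDS  diagonally dominant matrices; matrix cones; arithmetic mean; Dykstra's algorithm

## 1. Introduction

Given a real $n\times n$ matrix $A$, we are concerned with the problem

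$$\min\{\|X-A\|_F^2 : X\in DD^+\} \tag{1.1}$$

where $DD^+$ is the cone of matrices with $x_{ii}\ge\sum_{j\ne i}|x_{ij}|$ for every $i$, and with its symmetric variant

$$\min\{\|X-A\|_F^2 : X\in SDD^+\} \tag{1.2}$$

where $SDD^+$ consists of the symmetric members of $DD^+$. The Frobenius norm comes from the inner product $\langle A,B\rangle=\operatorname{trace}(A^TB)$.

The main theorem of Mendoza, Raydan and Tarazaga [9, Theorem 2.1] solves (1.1) explicitly, one row at a time. They combine it with Dykstra's algorithm to solve (1.2), and the method has since been used in covariance estimation (see Ke, Xue and Yang [8]). Their proof takes six lemmas and two verifications of the Kuhn–Tucker conditions, followed by an extension to entries of either sign.

Each row problem is a projection onto the epigraph of the $\ell_1$ norm, which has been studied in its own right (see Ding, Sun and Toh [6]). The shortest treatment we know is that of Beck [1, Theorem 6.36 and Example 6.38]. It uses duality and the proximal map of the norm to express the solution through the root of a monotone scalar equation. To recover the theorem of [9], one must then locate this root among the sorted entries. Chierchia et al. [3, Proposition 3.6] carry out such a step for the $\ell_\infty$ cone by proximal calculus. For the related projection onto the simplex, Wang and Carreira-Perpiñán [11] start from the Kuhn–Tucker conditions and then check the sorting test in three cases.

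Our proof needs neither a preliminary characterization of the minimizer nor a scalar equation to solve. We list the terms of the dominance constraint, with the signed diagonal entry as one of them, and delete off-diagonal terms that lie below the mean. The mean rises at each deletion, and deviations from a mean add up to zero. These two facts give the sign of the threshold, its position among the entries and the feasibility of the output. Both cones, all sign patterns and the zero solution are covered by the same argument.

The ingredients have precedents. The deletion rule is an adaptation of Michelot's algorithm for the simplex [10], where the growth of the threshold is well known (see Condat [4]). Checking a proposed projection by Hölder's inequality is also standard. A recent instance, with the threshold obtained as a root of a monotone function, is Condat [5, Proposition 1]. Our contribution is to read the quantities in [9] as means, so that these two devices suffice for the entire theorem.

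Section 2 contains the complete proof. The later sections are applications: Section 3 treats (1.2), Section 4 treats the two implementations proposed in [9], and Section 5 closes with some remarks.

## 2. Projection onto $DD^+$

Problem (1.1) separates into one problem for each row. Let $a\in\mathbb R^n$ be the $i$th row of $A$, fix $s\in\{-1,1\}$, and put

$$g(y)=sy_i+\sum_{j\ne i}|y_j|,\qquad C=\{y\in\mathbb R^n: g(y)\le0\}.$$

The row problem is

$$\min\{\|y-a\|_2^2 : y\in C\}. \tag{2.1}$$

In the notation of [9], $C=C_i^+$ for $s=-1$, which is the case needed for (1.1), and $C=C_i^-$ for $s=1$. Throughout this section, $j$, $k$ and $m$ denote indices different from $i$.

If $g(a)\le0$, then $a$ itself is the unique solution. Otherwise we proceed as follows.

**Algorithm 2.1.** *Given $a$ with $g(a)>0$, list the $n$ terms of $g(a)$: the diagonal term $sa_i$ and the off-diagonal terms $|a_j|$.*

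*Step 1. While some off-diagonal term is strictly below the mean of the current list, delete any one such term.*

*Step 2. Let $\lambda$ be the final mean and $J$ the set of off-diagonal indices that remain. Set*

$$x_i=a_i-s\lambda,\qquad x_j=\begin{cases}a_j-\lambda\operatorname{sgn}(a_j)& j\in J\\ 0& j\notin J.\end{cases} \tag{2.2}$$

For example, take $a=(2,-1,3,-10)$, $i=1$ and $s=-1$. The list $-2,1,3,10$ has mean $3$. Deleting $1$ raises the mean to $11/3$, and deleting $3$ raises it to $\lambda=4$. The output is $x=(6,0,0,-6)$.

**Lemma 2.1.** *If $g(a)>0$, every run of Algorithm 2.1 produces the unique solution of (2.1).*

*Proof*
The mean starts at $g(a)/n>0$, and deleting a term below the mean raises it. So, when Step 1 stops after at most $n-1$ deletions,

$$\lambda>0,\qquad |a_j|\ge\lambda\ \ (j\in J),\qquad |a_j|<\lambda\ \ (j\notin J). \tag{2.3}$$

The deviations of the remaining terms from their mean add up to zero. Therefore

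$$g(x)=(sa_i-\lambda)+\sum_{j\in J}(|a_j|-\lambda)=0,$$

and $x\in C$. By (2.2) and (2.3), the residual $r=a-x$ satisfies $r_i=s\lambda$, $|r_j|\le\lambda$ and $r_jx_j=\lambda|x_j|$. Hence, for every $y\in C$,

$$r^Ty\le\lambda g(y)\le0,\qquad r^Tx=\lambda g(x)=0. \tag{2.4}$$

It follows that

$$\|y-a\|_2^2=\|x-a\|_2^2+\|y-x\|_2^2-2r^T(y-x)\ \ge\ \|x-a\|_2^2+\|y-x\|_2^2,$$

so every other point of $C$ is farther from $a$ than $x$ is. ∎

We now recall the algorithm of [9]. It assumes that the $|a_j|$, $j\ne i$, are in non-decreasing order. This is no restriction, since permuting these coordinates preserves $C$ and all distances. Let

$$\bar d_m=\frac{sa_i+\sum_{j\ge m,\ j\ne i}|a_j|}{1+\#\{j\ge m: j\ne i\}}.$$

The denominator is the number called $c_m$ in [9], namely $n-m+1$ for $m<i$ and $n-m+2$ for $m>i$.

**Algorithm 2.2** ([9, Algorithm 2.2]). *Find the first index $k\ne i$ with $|a_k|>0$ and $\bar d_k\le|a_k|$. Return the vector (2.2) with $\lambda=\bar d_k$ and $J=\{j\ge k: j\ne i\}$.*

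**Theorem 2.1** ([9, Theorem 2.1]). *Let $a\in\mathbb R^n$, with its off-diagonal entries ordered as above, let $s=\pm1$, and put $\sigma=\sum_{j\ne i}|a_j|$. Problem (2.1) has exactly one solution $\bar x$, given as follows.*

1. *If $sa_i\le0$ and $|a_i|\ge\sigma$, then $\bar x=a$.*
2. *If $sa_i\le0$ and $|a_i|<\sigma$, then $k$ exists and Algorithm 2.2 returns $\bar x$.*
3. *If $sa_i>0$ and $|a_i|>\sigma$, then $\bar x=0$.*
4. *If $sa_i>0$ and $|a_i|\le\sigma$, then:*
   - *(a) if $|a_i|>|a_j|$ for all $j\ne i$, then $\bar x=0$;*
   - *(b) otherwise, $k$ exists and Algorithm 2.2 returns $\bar x$.*

*Proof*
In case 1 we have $a\in C$. In the other cases $g(a)>0$, and we apply Lemma 2.1, deleting from left to right. When $|a_m|$ is the first off-diagonal term left, it is the smallest one and the mean is $\bar d_m$. Thus deletion continues exactly when $|a_m|<\bar d_m$.

In cases 3 and 4(a), the diagonal term exceeds all the others, so $|a_m|$ is always below the mean. All off-diagonal terms are deleted, $\lambda=sa_i$, and (2.2) gives $\bar x=0$.

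In cases 2 and 4(b), the last off-diagonal term is a maximum of the list, so it is never deleted. The run therefore stops at the first $k$ with $\bar d_k\le|a_k|$, and $|a_k|\ge\bar d_k=\lambda>0$. This is the index sought by Algorithm 2.2, and the two outputs are the same. ∎

## 3. Projection onto $SDD^+$

In [9], convergence of the iteration for (1.2) is deduced from the general theorem of Boyle and Dykstra [2]. The residual found in Section 2 allows a direct proof. The decreasing quantity in it is the usual dual objective of Dykstra's method (see Gaffke and Mathar [7]).

Write $P_S(M)=(M+M^T)/2$, and let $P_{DD^+}(M)$ be the solution of (1.1) with $M$ in place of $A$. The following is Algorithm 3.1 of [9], with the sign of the increments reversed and without a stopping test.

**Algorithm 3.1.** *Set $G_0=A$ and $R_0=0$. For $t=0,1,\dots$, set*

$$G_{t+1}=P_{DD^+}\big(P_S(G_t)+R_t\big),\qquad R_{t+1}=P_S(G_t)+R_t-G_{t+1}.$$

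**Theorem 3.1** ([9, Theorem 3.1]). *For every real $n\times n$ matrix $A$, problem (1.2) has a unique solution, and both $G_t$ and $P_S(G_t)$ converge to it.*

*Proof*
For $t\ge1$, each row of $R_t$ is either zero or a residual $r$ as in the proof of Lemma 2.1. Thus no entry of $R_t$ exceeds the diagonal entry of its row in absolute value, and (2.4) gives

$$\langle R_t,G_t\rangle=0,\qquad \langle R_t,Y\rangle\le0\quad(Y\in DD^+). \tag{3.1}$$

Consequently,

$$\|G_{t+1}\|_F^2=\langle P_S(G_t)+R_t,\,G_{t+1}\rangle\le\|P_S(G_t)\|_F\,\|G_{t+1}\|_F,$$

and so

$$\|G_{t+1}\|_F^2\le\|P_S(G_t)\|_F^2=\|G_t\|_F^2-\|G_t-P_S(G_t)\|_F^2.$$

Hence $G_t$ is bounded and $G_t-P_S(G_t)\to0$. By induction, $P_S(G_t+R_t)=P_S(A)$. In particular $R_t$ and $A-G_t$ have the same diagonal, so $R_t$ is bounded too.

Let $(X,R)$ be any cluster point of $(G_t,R_t)$. Then $X\in SDD^+$ and $P_S(A-X)=P_S(R)$. For $Y\in SDD^+$, the matrix $Y-X$ is symmetric, and passing to the limit in (3.1) yields

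$$\langle A-X,Y-X\rangle=\langle R,Y-X\rangle\le0.$$

Expanding the square as in Lemma 2.1 shows that $X$ is the unique solution of (1.2). Since the pairs $(G_t,R_t)$ are bounded and all their cluster points have this same first component, $G_t\to X$. Finally, $P_S(G_t)\to P_S(X)=X$. ∎

## 4. Implementations

Two implementations of the row projection, with $s=-1$, are compared in [9], where the details of their equivalence are left to a thesis. In exact arithmetic both are covered by Lemma 2.1. We assume $g(a)>0$.

### 4.1. Q version

This version sorts the row to obtain $\bar d_k$, in cases 2 and 4(b). It then sets $x_i=a_i+\bar d_k$ and $x_j=\operatorname{sgn}(a_j)\max\{|a_j|-\bar d_k,0\}$. By (2.3), this is the vector (2.2).

### 4.2. NQ version

This version [9, Algorithm 4.1] does not sort. It first discards the zero off-diagonal entries. It then sweeps through the row repeatedly, discarding each $a_j$ whose absolute value is below a stored value of the mean, until a sweep discards nothing.

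The zeros lie below the initial mean, which is positive. A stored mean never exceeds the current one, and the two agree during the last sweep. The procedure is therefore a run of Algorithm 2.1 and returns the projection. This holds even when the projection is zero, so no separate test for cases 3 and 4(a) is needed.

## 5. Concluding remarks

The cases of Theorem 2.1 are the three possible outcomes of one procedure. If the initial mean is not positive, the row is already dominant. If it is positive and every off-diagonal term is deleted, the projection is zero. Otherwise, the surviving off-diagonal entries shrink by the final mean. Sorting merely selects one order of deletion, and by Lemma 2.1 every order gives the same vector.
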